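\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\C}{\mathbb C}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

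\title{\bfseries The Copy Complexity of Symmetry-Sector Spectroscopy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total symmetry breaking of a quantum state can be measured with a dimension-independent number of copies. Locating that breaking among the representation sectors is a separate task. For $|\Lambda|$ sectors of irreducible dimension at most $d_{\max}$, the twirl--swap estimator reaches accuracy $\eps$ with $O(d_{\max}^2\eps^{-2}\log|\Lambda|)$ copies. We show that the optimal worst-case count is $\Theta(\eps^{-2}+\sqrt{d_{\max}}/\eps)$, with no dependence on the number of sectors. When tensor-product multiplicities are at most $m\le d_{\max}$, it is $\Theta(\eps^{-2}+(md_{\max})^{1/4}/\eps)$. The upper bound combines a second-moment sum rule with a joint measurement that preserves fourth-moment error. The lower bound uses sectors on which transposition acts as a sign. Twirl--swap records require $\Omega(d_{\max}^2\eps^{-2})$ copies even with adaptively chosen group elements, so collective access gives a fourth-power saving. On $n$ qubits, all rotation sectors can be resolved with $O(\eps^{-2}\log n)$ copies, whereas permutation sectors can require $2^{n/2}$ copies, up to polynomial factors, at inverse-polynomial accuracy.
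\end{abstract}

\section{Introduction}

A symmetry group splits the operators on a quantum system into representation sectors. Invariant readouts see only the trivial sector, and every other sector describes a different way of breaking the symmetry. A learner who finds an equivariant model too restrictive must decide which of them to admit. Chen's theory of statistical symmetry release \cite{Chen2026} ranks the sectors by their masses, the squared Hilbert--Schmidt norms of the corresponding components of a state or class difference.

That work gives two guarantees of very different strength. A SWAP test against a randomly rotated copy estimates the total breaking mass to accuracy $\eps$ from $O(\eps^{-2})$ copies, for every group. Weighting those outcomes by characters estimates the individual masses, with a budget of $O(d_{\max}^2\eps^{-2}\log|\Lambda|)$. Here $\Lambda$ is the set of sectors and $d_{\max}$ is their largest irreducible dimension. For permutations of $n$ qubits, $d_{\max}^2$ is $16^n$ up to polynomial factors. We ask how much of this cost belongs to the estimator and how much is unavoidable.

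Part of it is unavoidable. Over all compact group actions and all measurements, the worst-case copy complexity is
\begin{equation}
\Theta\Bigl(\frac1{\eps^2}+\frac{\sqrt{d_{\max}}}{\eps}\Bigr).
\label{eq:headline}
\end{equation}
Theorem~\ref{thm:main} proves a two-parameter version, in which $\sqrt{d_{\max}}$ becomes $(md_{\max})^{1/4}$ if the relevant Clebsch--Gordan multiplicities are at most $m$. All constants are absolute, and there are no logarithmic factors.

Dimension enters because a sector projector acts on density matrices and need not be a physical operation. It can separate antisymmetric from symmetric matrices, and the mass then compares the state with its complex conjugate. A Heisenberg group extended by parity places all antisymmetric $p\times p$ matrices in one sector of irreducible dimension only $p$. This group attains \eqref{eq:headline}. It also shows that the factor $d_{\max}^2$ in \cite{Chen2026} is necessary for twirl--swap records.

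The distinction matters for the standard symmetries of qubit registers. Collective rotations admit a bounded two-copy measurement of every sector mass. Qubit permutations, their Schur--Weyl dual, admit no estimator with $\operatorname{poly}(n,1/\eps)$ copies.

\subsection{Relation to existing sector measurements and quantum estimation}

The sector components are the modes of asymmetry of Marvian and Spekkens \cite{Marvian2014}. Their masses are the group-Fourier purities of \cite{Bermejo2025}, summed over equivalent representations. SWAP estimation of total asymmetry appears in \cite{Bandyopadhyay2023}, and \cite[Thm.~3.6]{Chen2026} is the best bound for general sector masses that we know. Shor--Laflamme enumerators are a special case. Miller et al.\ \cite{Miller2024} found that their Bell-sampling estimator can need exponentially many copies, and Corollary~\ref{cor:enumerators} determines the exponent for arbitrary measurements.

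For one sector we use a quantum U-statistic \cite{Guta2010}, as B\u{a}descu, O'Donnell, and Wright do for Hilbert--Schmidt distance \cite{BOW2019}. The new input is the sum rule that controls its variance. For all sectors together we use the mean-square bound of Mishra, Lami, and Wilde \cite{MLW2025} for the pretty good measurement. Repeating such measurements and then removing the prior by minimax \cite{HarrowWinter2012} is the method of recent dimension-free shadow tomography \cite{JHL2026,Grewal2026}. Those results lose a squared logarithm in the number of observables. A fourth-moment recursion on blocks of doubling length avoids that loss here.

Real and complex random states are hard to distinguish \cite{Brakerski2019}, which gives a square-root lower bound in Hilbert dimension for imaginarity testing \cite{Haug2025,Nemoz2025}. We use the same collision mechanism, diluted by a known reference vector as in \cite{Anshu2022}. Our contribution on this side is to identify the sectors in which that obstruction occurs and the groups for which it meets the upper bound.

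\section{Problem Setting: Sector Masses as Estimation Targets}

Throughout, the group action is known and the state is unknown. We count copies of the state. The letters $c,C$ denote positive absolute constants, and we use standard representation theory from \cite{FultonHarris1991,Sagan2001}.

\subsection{Group actions, sectors, and measurement access}

Let a finite or compact group $H$ act on a $d$-dimensional space $\cH$ by a continuous unitary representation $U$. Equip $\cB(\cH)$ with $\ip XY=\Tr(X^\dagger Y)$ and the action $\pi(g)X=U_gXU_g^\dagger$. For an irreducible representation $\lambda$ of dimension $d_\lambda$ and character $\chi_\lambda$, put
\begin{equation}
P_\lambda=d_\lambda\int_H\overline{\chi_\lambda(g)}\,\pi(g)\,\dd g,
\qquad
D_\lambda(\rho)=\norm{P_\lambda\rho}_{\HS}^2.
\end{equation}
The \emph{sectors} are the elements of $\Lambda=\{\lambda:P_\lambda\ne0\}$. The projectors $P_\lambda$ are mutually orthogonal and sum to the identity, so $\sum_\lambda D_\lambda(\rho)=\Tr\rho^2\le1$.

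\begin{definition}[Copy complexity of spectroscopy]
$N_U(\eps)$ is the least $N$ for which some measurement on $\rho^{\otimes N}$ returns estimates satisfying $\max_{\lambda}|\widehat D_\lambda-D_\lambda(\rho)|\le\eps$ with probability at least $2/3$, for every state $\rho$.
\end{definition}

Coordinatewise medians of $O(\log(1/\delta))$ runs reduce the failure probability to $\delta$. We also consider the restricted access used in \cite{Chen2026}. A \emph{twirl--swap record} at $g\in H$ consumes two copies and returns a sign with mean $\Tr(\rho U_g\rho U_g^\dagger)$.

\subsection{Sector width}

Fix an orthogonal decomposition $\cH=\bigoplus_\alpha V_\alpha$ into irreducible subspaces, listing equivalent ones separately, and write $v_\alpha=\dim V_\alpha$. Each block $\Hom(V_\beta,V_\alpha)\subseteq\cB(\cH)$ is $\pi$-invariant.

\begin{definition}[Multiplicity and width]
Let $m_\lambda^{\alpha\beta}$ be the multiplicity of $\lambda$ in $\Hom(V_\beta,V_\alpha)$. Define
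\begin{equation}
m_\lambda=\max_{\alpha,\beta}m_\lambda^{\alpha\beta},\qquad
w_\lambda=m_\lambda d_\lambda,\qquad
w_{\max}=\max_{\lambda\in\Lambda}w_\lambda.
\end{equation}
We call $w_\lambda$ the \emph{width} of the sector.
\end{definition}

Repeating a summand of $\cH$ does not change the width. The number $m_\lambda^{\alpha\beta}$ is also the multiplicity of $V_\alpha$ in $\lambda\otimes V_\beta$ and of $V_\beta$ in $\bar\lambda\otimes V_\alpha$. Counting dimensions bounds it by both $d_\lambda v_\beta/v_\alpha$ and $d_\lambda v_\alpha/v_\beta$. Hence
\begin{equation}
m_\lambda\le d_\lambda,\qquad w_\lambda\le\min\{d_\lambda^2,d^2\}.
\label{eq:width}
\end{equation}

\section{Collective Spectroscopy: Pair Observables and Joint Estimation}
\label{sec:upper}

Each sector mass is the expectation of an operator on two copies. Averaging that operator over all pairs of copies divides the contribution of its second moment by $N^2$. We first bound these second moments for all sectors at once, and then combine the resulting measurements, which need not commute.

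\subsection{A second-moment sum rule}

Let $\{T_a\}$ be an orthonormal basis of the range of $P_\lambda$, and let $F$ be the SWAP operator on $\cH\otimes\cH$. Define
\begin{equation}
O_\lambda=\sum_aT_a\otimes T_a^\dagger,
\qquad
\kappa_\lambda(\rho)=\Tr\bigl(\rho^{\otimes2}O_\lambda O_\lambda^\dagger\bigr).
\end{equation}
Then $\Tr[O_\lambda(X\otimes Y)]=\Tr(XP_\lambda Y)$. Thus $O_\lambda$ is independent of the basis and has expectation $D_\lambda(\rho)$ in $\rho^{\otimes2}$. It also satisfies $O_\lambda^\dagger=FO_\lambda F$.

\begin{lemma}[Second-moment sum rule]
\label{lem:sum-rule}
Every state satisfies
\begin{equation}
\sum_{\lambda\in\Lambda}\frac{\kappa_\lambda(\rho)^2}{w_\lambda}\le1.
\end{equation}
In particular, $\kappa_\lambda(\rho)\le\sqrt{w_\lambda}\le d_\lambda$.
\end{lemma}

\begin{proof}
Choose each $T_a$ inside one block. In the expansion
\[
O_\lambda O_\lambda^\dagger=\sum_{a,b}T_aT_b^\dagger\otimes T_a^\dagger T_b,
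\]
the first factor vanishes unless the blocks of $T_a,T_b$ have the same domain, and the second vanishes unless they have the same codomain. Write the compression of $\rho$ to $V_\alpha$ as $p_\alpha\rho_\alpha$, where $\rho_\alpha$ is a state and $\sum_\alpha p_\alpha=1$. Then $\kappa_\lambda=\sum_{\alpha,\beta}p_\alpha p_\beta\kappa_\lambda^{\alpha\beta}$, where
\[
\kappa_\lambda^{\alpha\beta}
=\sum_{a,b}\ip{T_b}{\rho_\alpha T_a}\ip{T_a}{T_b\rho_\beta}=\Tr(LR).
\]
The indices now run over the block $(\alpha,\beta)$. The operators $L$ and $R$ are the compressions of $X\mapsto\rho_\alpha X$ and $X\mapsto X\rho_\beta$ to $P_\lambda\Hom(V_\beta,V_\alpha)$. Both are positive contractions, so $0\le\Tr(LR)\le\min\{\Tr L,\Tr R\}$.

The map $\pi(g)$ sends $\{T_a\}$ to another orthonormal basis of the same space. Therefore $\sum_aT_aT_a^\dagger$ and $\sum_aT_a^\dagger T_a$ commute with $U$. Schur's lemma and a trace computation give
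\begin{equation}
\sum_aT_aT_a^\dagger=\frac{m_\lambda^{\alpha\beta}d_\lambda}{v_\alpha}I_{V_\alpha},
\qquad
\sum_aT_a^\dagger T_a=\frac{m_\lambda^{\alpha\beta}d_\lambda}{v_\beta}I_{V_\beta}.
\label{eq:schur}
\end{equation}
These two scalars equal $\Tr L$ and $\Tr R$. Consequently,
\[
\sum_\lambda\frac{(\kappa_\lambda^{\alpha\beta})^2}{w_\lambda}
\le\sum_\lambda\frac{(m_\lambda^{\alpha\beta}d_\lambda)^2}{w_\lambda v_\alpha v_\beta}
\le\sum_\lambda\frac{m_\lambda^{\alpha\beta}d_\lambda}{v_\alpha v_\beta}=1.
\]
Jensen's inequality for the weights $p_\alpha p_\beta$ completes the proof.
\end{proof}

\subsection{Estimating one sector}

\begin{proposition}[All-pairs estimator]
\label{prop:one-sector}
Let $N\ge2$ and $K=(O_\lambda+O_\lambda^\dagger)/2$, and let $K_{ij}$ be $K$ acting on copies $i,j$. Measuring $A_\lambda=\binom N2^{-1}\sum_{i<j}K_{ij}$ on $\rho^{\otimes N}$ gives an unbiased estimate of $D_\lambda(\rho)$ with
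\begin{equation}
\Var(A_\lambda)\le\frac{4D_\lambda(\rho)}N+\frac{4\kappa_\lambda(\rho)}{N^2}.
\label{eq:variance}
\end{equation}
\end{proposition}

\begin{proof}
The operator $K$ is Hermitian, commutes with $F$, and has mean $D_\lambda$. Expand the variance over two pairs of copies. Disjoint pairs have zero covariance. Pairs sharing one copy have covariance $\Tr(\rho B^2)-D_\lambda^2$, where $B=\Tr_2[K(I\otimes\rho)]$ is the Hermitian part of $P_\lambda\rho$. This is at most $\norm B_{\HS}^2\le D_\lambda$. Identical pairs contribute at most $\kappa_\lambda$, because
\[
K^2\preceq\tfrac12(O_\lambda O_\lambda^\dagger+O_\lambda^\dagger O_\lambda),
\qquad
O_\lambda^\dagger O_\lambda=FO_\lambda O_\lambda^\dagger F.
\]
Each pair shares one copy with $2(N-2)$ others. The variance is therefore at most $\binom N2^{-1}[2(N-2)D_\lambda+\kappa_\lambda]$, which implies \eqref{eq:variance}.
\end{proof}

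The first term in \eqref{eq:variance} vanishes when the sector is empty. By Chebyshev's inequality, thresholding at $r^2/2$ distinguishes $D_\lambda=0$ from $D_\lambda\ge r^2$ with $O(w_\lambda^{1/4}/r^2)$ copies.

\subsection{Estimating all sectors from the same copies}

For a finite ensemble of states $\sigma_\theta$ with probabilities $\omega_\theta$ and mean $\bar\sigma$, the \emph{pretty good measurement} has effects $\bar\sigma^{-1/2}\omega_\theta\sigma_\theta\bar\sigma^{-1/2}$ on the support of $\bar\sigma$. It is completed arbitrarily off that support. The following result is due to Mishra, Lami, and Wilde \cite[Thm.~3.6]{MLW2025}. We include a proof of the form we need.

\begin{lemma}[Mean-square comparison]
\label{lem:pgm}
Draw $\theta\sim\omega$ and let $\theta'$ be the outcome of the pretty good measurement on $\sigma_\theta$. For every real function $f$ and every finite-outcome measurement of $\sigma_\theta$ with real output $Z$,
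\[
\bbE\bigl(f(\theta')-f(\theta)\bigr)^2\le2\,\bbE\bigl(Z-f(\theta)\bigr)^2.
\]
\end{lemma}

\begin{proof}
Restrict all operators to the support of $\bar\sigma$, and set $G=\bar\sigma^{-1/4}(\sum_\theta\omega_\theta f(\theta)\sigma_\theta)\bar\sigma^{-1/4}$. The law of $(\theta,\theta')$ is symmetric, so the left side equals $2\bbE f^2-2\norm G_{\HS}^2$. Let $\{E_z\}$ be the other measurement, and put $B=\sum_zzE_z$ and $\widetilde B=\bar\sigma^{1/4}B\bar\sigma^{1/4}$. Positivity of $\sum_z(z-B)E_z(z-B)$ gives $\bbE Z^2\ge\Tr(\bar\sigma B^2)$. The arithmetic--geometric mean inequality in an eigenbasis of $\bar\sigma$ gives $\Tr(\bar\sigma B^2)\ge\norm{\widetilde B}_{\HS}^2$. Hence
\[
\bbE(Z-f)^2\ge\bbE f^2-2\ip G{\widetilde B}+\norm{\widetilde B}_{\HS}^2
\ge\bbE f^2-\norm G_{\HS}^2.\qedhere
\]
\end{proof}

The pretty good measurement does not depend on $f$, so it serves every sector. Adding mean-square errors would bring in $\sum_\lambda\kappa_\lambda$, whereas the sum rule controls $\sum_\lambda\kappa_\lambda^2$. We therefore need fourth moments. They are obtained by applying the comparison to the signed square of the current error.

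\begin{theorem}[Joint spectroscopy without logarithmic loss]
\label{thm:upper}
For every action and every $N\ge1$, there is a measurement on $N$ copies such that, for every state $\rho$,
\begin{equation}
\bbE\sum_{\lambda\in\Lambda}\bigl|\widehat D_\lambda-D_\lambda(\rho)\bigr|^4
\le C\Bigl(\frac1{N^2}+\frac{w_{\max}}{N^4}\Bigr).
\label{eq:l4}
\end{equation}
Consequently, $N_U(\eps)\le C(\eps^{-2}+w_{\max}^{1/4}/\eps)$ for $0<\eps\le1$.
\end{theorem}

\begin{proof}
\emph{Separate estimators.} For $\ell\ge2$, let $Z_\lambda$ be the median of five independent all-pairs estimates, each using $\ell$ copies. Put $e_\lambda=Z_\lambda-D_\lambda$ and $\tau_\lambda^2=4D_\lambda/\ell+4\kappa_\lambda/\ell^2$. If $|e_\lambda|>t$, at least three estimates err by more than $t$. Thus $\bbP\{|e_\lambda|>t\}\le\min\{1,10\tau_\lambda^6/t^6\}$, and integration gives $\bbE e_\lambda^4\le3\cdot10^{2/3}\tau_\lambda^4\le14\tau_\lambda^4$. By Lemma~\ref{lem:sum-rule} and $\sum_\lambda D_\lambda^2\le1$, every state satisfies
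\begin{equation}
\sum_\lambda\bbE e_\lambda^4\le448\bigl(\ell^{-2}+w_{\max}\ell^{-4}\bigr)=:s(\ell)^4.
\label{eq:separate}
\end{equation}
Set $s_j=s(2^j)$ for $j\ge0$, so that $s_{j-1}\le2s_j$. The measurements $Z_\lambda$ serve only for comparison and are never performed together.

\emph{Refinement under a prior.} Fix a prior on a finite family $\{\rho_\theta\}$ and start with $\widehat D^{(0)}=0$. In round $j\ge1$, take $5\cdot2^j$ fresh copies. Apply the pretty good measurement for the states $\rho_\theta^{\otimes5\cdot2^j}$, weighted by the posterior given all earlier outcomes. On outcome $\theta'$, set $\widehat D^{(j)}_\lambda=D_\lambda(\rho_{\theta'})$. Define
\[
r_j^4=\bbE\sum_\lambda\bigl|\widehat D_\lambda^{(j)}-D_\lambda(\rho_\theta)\bigr|^4,
\]
where the expectation includes the prior. We claim that $r_j\le12s_j$. This holds at $j=0$ because $r_0\le1\le s_0$.

The function $\phi(x)=x|x|$ satisfies
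\begin{equation}
(x-y)^2\le2|\phi(x)-\phi(y)|,
\qquad
|\phi(x+e)-\phi(x)|\le2|x||e|+e^2.
\label{eq:phi}
\end{equation}
Condition on the outcomes before round $j$. They fix $a_\lambda=\widehat D_\lambda^{(j-1)}$. Write $x_\lambda=D_\lambda(\rho_\theta)-a_\lambda$. Apply Lemma~\ref{lem:pgm} to $f(\theta)=\phi(x_\lambda)$ and $Z=\phi(Z_\lambda-a_\lambda)$, with $\ell=2^j$. Using \eqref{eq:phi} and then averaging over the earlier outcomes gives
\[
\bbE\bigl|\widehat D_\lambda^{(j)}-D_\lambda(\rho_\theta)\bigr|^4
\le8\,\bbE\bigl(2|x_\lambda||e_\lambda|+e_\lambda^2\bigr)^2.
\]
Here $\sum_\lambda\bbE x_\lambda^4=r_{j-1}^4$, and $\sum_\lambda\bbE e_\lambda^4\le s_j^4$ by \eqref{eq:separate}. Sum over $\lambda$ and apply the Minkowski and Cauchy--Schwarz inequalities to obtain
\[
r_j^2\le\sqrt8\,\bigl(2r_{j-1}s_j+s_j^2\bigr).
\]
If $r_{j-1}\le12s_{j-1}\le24s_j$, the right side is at most $49\sqrt8\,s_j^2<144s_j^2$. This proves the claim.

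The first $J$ rounds use fewer than $10\cdot2^J$ copies. For $N\ge20$, choose $J\ge1$ with $N/20<2^J\le N/10$. The procedure then satisfies \eqref{eq:l4} on average over the prior. For $N<20$, the zero estimate suffices for every state.

\emph{Removing the prior.} Let the family be a finite $\eta$-net of all states in trace norm. Measurements on $N$ copies with outcomes in this net form a compact convex set, which contains the procedure above for every prior. The average loss is bilinear in the measurement and the prior. By the minimax theorem, one measurement satisfies the same bound at every point of the net. Moving $\rho$ by $\eta$ changes the outcome law by at most $N\eta$ in total variation. The loss is bounded and is uniformly continuous in $\rho$, uniformly over outcomes. A sufficiently small $\eta$ therefore gives \eqref{eq:l4} for all states, with twice the constant. Markov's inequality gives the bound on $N_U(\eps)$.
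\end{proof}

\section{Statistical Boundary for Resolving a Sector}
\label{sec:lower}

A sector made of antisymmetric matrices has zero mass in every real state. A random imaginary perturbation gives it positive mass, but looks like a real perturbation until two copies are likely to occupy the same basis state. This yields a lower bound for arbitrary measurements.

\subsection{Transposition-odd sectors}

\begin{definition}[Odd sector]
Let $\cK\subseteq\cH$ be an invariant subspace of dimension $k$, with an orthonormal basis in which every $U_g|_{\cK}$ is real. A sector $\lambda$ is \emph{odd on $\cK$ with fraction $\gamma$} if $P_\lambda\cB(\cK)$ consists of antisymmetric matrices and has dimension $\gamma\binom k2$.
\end{definition}

\begin{theorem}[Odd-sector lower bound]
\label{thm:odd}
Suppose $\lambda$ is odd on $\cK$ with fraction $\gamma$, and $\gamma(k-1)\ge96$. Let $0<r^2\le\gamma/4$. Any test that distinguishes pure states with $D_\lambda=0$ from pure states with $D_\lambda\ge r^2$, with error at most $1/3$, uses at least $\gamma\sqrt{k-1}/(12r^2)$ copies. In particular,
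\begin{equation}
N_U(\eps)\ge\frac{\gamma\sqrt{k-1}}{36\,\eps}
\qquad\text{for }0<\eps\le\gamma/12.
\label{eq:odd}
\end{equation}
\end{theorem}

\begin{proof}
Put $\ell=k-1$ and call the real basis $e_0,\ldots,e_\ell$. Let $E_{ij}=(e_ie_j^\top-e_je_i^\top)/\sqrt2$. Since $\sum_{i<j}\norm{P_\lambda E_{ij}}_{\HS}^2=\gamma\binom k2$, we may relabel the basis so that $\sum_{j\ge1}\norm{P_\lambda E_{0j}}_{\HS}^2\ge\gamma\ell$. The real symmetric matrix $A_{ij}=\operatorname{Re}\ip{E_{0i}}{P_\lambda E_{0j}}$, $1\le i,j\le\ell$, satisfies $0\preceq A\preceq I$ and $\Tr A\ge\gamma\ell$.

Set $t=2r^2/\gamma\le1/2$. For $z\in\{1,\mathrm i\}$ and uniform $\xi\in\{\pm1\}^\ell$, define
\[
\psi_{z,\xi}=\sqrt{1-t}\,e_0+z\sqrt{t/\ell}\,\sum_{j=1}^\ell\xi_je_j.
\]
For $z=1$, the density matrix is symmetric and $D_\lambda=0$. For $z=\mathrm i$, its antisymmetric part is $-\mathrm i\sqrt{2t(1-t)/\ell}\,\sum_j\xi_jE_{0j}$, so
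\[
D_\lambda=\frac{2t(1-t)}\ell\,\xi^\top A\xi\ge\frac t\ell\,\xi^\top A\xi.
\]
The quadratic form has mean $\Tr A$ and variance $2\sum_{i\ne j}A_{ij}^2\le2\Tr A$. It falls below half its mean with probability at most $8/\Tr A\le1/12$. Otherwise $D_\lambda\ge t\gamma/2=r^2$. A valid test must therefore distinguish the mixtures $\Omega_z=\bbE_\xi(\psi_{z,\xi}\psi_{z,\xi}^\dagger)^{\otimes N}$ with advantage at least $\frac23\cdot\frac{11}{12}-\frac13>\frac14$.

Let $\Pi$ project onto the basis strings in which no nonzero index repeats. The entry of $\Omega_z$ between two such strings vanishes unless they contain the same set of nonzero indices. In that case the powers of $z$ and $\bar z$ cancel. Hence $\Pi\Omega_1\Pi=\Pi\Omega_{\mathrm i}\Pi$. A union bound gives
\[
\Tr[(I-\Pi)\Omega_z]\le\eta:=\binom N2\frac{t^2}{\ell}.
\]
Write $\Omega_z-\Pi\Omega_z\Pi=(I-\Pi)\Omega_z+\Pi\Omega_z(I-\Pi)$. By Cauchy--Schwarz, each term has trace norm at most $\sqrt\eta$. Thus
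\[
\tfrac14\le\tfrac12\norm{\Omega_1-\Omega_{\mathrm i}}_1\le2\sqrt\eta\le\sqrt2\,Nt/\sqrt\ell,
\]
which proves the testing bound. Taking $r^2=3\eps$ gives \eqref{eq:odd}.
\end{proof}

\subsection{Parity-extended Heisenberg groups and the sharp rate}

For the orthogonal group on $\C^k$, the antisymmetric matrices form one sector with $d_\lambda=\binom k2$. Theorem~\ref{thm:odd} then gives only the power $d_\lambda^{1/4}$. To reach $\sqrt{d_\lambda}$, the antisymmetric matrices must split into many copies of one much smaller representation.

For an odd integer $p\ge1$, let $\zeta=e^{2\pi\mathrm i/p}$ and let $G_p$ be the finite group of operators
\begin{equation}
|x\rangle\longmapsto\zeta^{c+bx}|sx+a\rangle,
\qquad a,b,c\in\mathbb Z_p,\quad s\in\{\pm1\},
\label{eq:heisenberg}
\end{equation}
on $\C^p$. It acts irreducibly because it contains the clock and shift operators.

\begin{lemma}[Isotypic symmetric and antisymmetric squares]
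\label{lem:heisenberg}
For odd $p\ge3$, there are inequivalent irreducible representations $\tau_\pm$ of $G_p$, each of dimension $p$, such that
\[
\Sym^2\C^p\cong\tau_+^{\oplus(p+1)/2},
\qquad
{\textstyle\bigwedge^2}\C^p\cong\tau_-^{\oplus(p-1)/2}.
\]
The conjugation action on $\cB(\C^p)$ is multiplicity-free, with constituents of dimension at most two.
\end{lemma}

\begin{proof}
On the tensor square, use the coordinates $y=(x_1+x_2)/2$ and $z=(x_1-x_2)/2$ in $\mathbb Z_p$. The element \eqref{eq:heisenberg} acts by
\[
|y,z\rangle\longmapsto\zeta^{2c+2by}|sy+a,sz\rangle.
\]
Let $\tau_+$ be the action on the first coordinate. It is irreducible because $2$ is invertible modulo $p$. Let $\tau_-$ be its product with the character $s$. Exchanging the tensor factors sends $z$ to $-z$. The even and odd functions of $z$ have dimensions $(p+1)/2$ and $(p-1)/2$, which gives both decompositions. At the parity operator $|x\rangle\mapsto|{-x}\rangle$, the characters of $\tau_\pm$ equal $\pm1$, so the two representations are inequivalent.

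The $p^2$ Weyl operators carry distinct characters of the subgroup $s=1$ under conjugation. Parity fixes the identity and exchanges the remaining Weyl operators in pairs, up to phases. This proves the last statement.
\end{proof}

\begin{theorem}[Sharp copy complexity of sector spectroscopy]
\label{thm:main}
For integers $1\le m_\star\le d_\star$, let $N^\star(d_\star,m_\star,\eps)$ be the supremum of $N_U(\eps)$ over compact group actions whose sectors all satisfy $d_\lambda\le d_\star$ and $m_\lambda\le m_\star$. For $0<\eps\le1/144$,
\begin{equation}
N^\star(d_\star,m_\star,\eps)=\Theta\Bigl(\frac1{\eps^2}+\frac{(m_\star d_\star)^{1/4}}\eps\Bigr),
\label{eq:main}
\end{equation}
with absolute constants. Without a multiplicity restriction, the rate is $\Theta(\eps^{-2}+\sqrt{d_\star}/\eps)$, and the lower bound holds already for finite groups.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the first term of the lower bound, take $H=\{I,Z\}$ on one qubit, where $X,Z$ are Pauli matrices. The state $(I+xX)/2$ has nontrivial mass $x^2/2$. The values $x=1/2$ and $x=1/2+6\eps$ give masses more than $2\eps$ apart. These states commute, so distinguishing them is a Bernoulli testing problem that requires $c\eps^{-2}$ samples.

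For the second term, let $p$ be the largest odd integer at most $m_\star$, and let $q=\lfloor\sqrt{d_\star/p}\rfloor\ge1$. Take
\[
H=G_p\times\mathrm U(q),\qquad V=\C^p\otimes\C^q,\qquad\cH=V\oplus\overline V.
\]
This representation is the complexification of the real space underlying $V$, so it has a real orthonormal basis. In that basis $\cB(\cH)\cong\cH\otimes\cH$, and transposition exchanges the factors.

The scalars in $\mathrm U(q)$ act by different characters on $V\otimes V$, on $\overline V\otimes\overline V$, and on the two mixed blocks. A sector occurring in $V\otimes V$ therefore occurs in no other block. Moreover,
\[
V\otimes V\cong\bigl(\Sym^2\C^p\oplus{\textstyle\bigwedge^2}\C^p\bigr)\otimes\bigl(\Sym^2\C^q\oplus{\textstyle\bigwedge^2}\C^q\bigr).
\]
By Lemma~\ref{lem:heisenberg}, or directly when $p=1$, the nonzero summands among these four are distinct isotypic components. Their irreducible dimensions are at most $pq^2$, and their multiplicities are at most $(p+1)/2$. The same holds for $\overline V\otimes\overline V$. Each mixed block is isomorphic to $\cB(\C^p)\otimes\cB(\C^q)$, which is multiplicity-free with constituents of dimension at most $\min\{2,p\}q^2$. The action thus satisfies $d_\lambda\le d_\star$ and $m_\lambda\le m_\star$.

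Two of the four summands make up $\bigwedge^2V$. If $pq\ge2$, the larger one is odd on $\cH$ with fraction
\[
\gamma\ge\frac12\binom{pq}2\Big/\binom{2pq}2=\frac{pq-1}{4(2pq-1)}\ge\frac1{12}.
\]
Also $k=2pq\ge\sqrt{pd_\star}\ge\sqrt{m_\star d_\star/2}$. When $k>1152$, \eqref{eq:odd} gives $N_U(\eps)\ge c(m_\star d_\star)^{1/4}/\eps$. Otherwise $m_\star d_\star$ is bounded by an absolute constant, and the first term suffices.

By \eqref{eq:width}, the choice $m_\star=d_\star$ imposes no multiplicity restriction. It gives $q=1$. For $p\ge3$, the scalars in $G_p$ already separate the blocks, so the factor $\mathrm U(1)$ can be dropped.
\end{proof}

The lower bound needs only one sector, specified in advance. In the worst case, resolving every sector thus costs only a constant factor more than resolving one.

\begin{corollary}[Task-sector masses]
Given copies of two class states $\rho_\pm$, the worst-case total copy count for estimating all masses $D_\lambda^{\mathrm{task}}=\norm{P_\lambda(\rho_+-\rho_-)}_{\HS}^2$ to accuracy $\eps$ is also \eqref{eq:main}.
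\end{corollary}

\begin{proof}
The parallelogram identity gives
\[
D_\lambda^{\mathrm{task}}=2D_\lambda(\rho_+)+2D_\lambda(\rho_-)-4D_\lambda\bigl(\tfrac12(\rho_++\rho_-)\bigr).
\]
A uniformly random label supplies a copy of the mixture. Three applications of Theorem~\ref{thm:upper}, with accuracy $\eps/8$ and failure probability $1/9$, prove the upper bound. For $\rho_-=I/d$ and nontrivial $\lambda$, one has $D_\lambda^{\mathrm{task}}=D_\lambda(\rho_+)$. Both lower-bound examples use nontrivial sectors, so they transfer.
\end{proof}

\subsection{The limit of twirl--swap records}

Character weighting estimates one mass from $O(d_\lambda^2\eps^{-2})$ records \cite{Chen2026}. Neither a better choice of group elements nor better postprocessing can improve this in general.

\begin{theorem}[Record lower bound]
\label{thm:records}
Let $p\ge5$ be prime and $V=\C^p$, and let $G_p$ act on $(V\oplus\overline V)^{\oplus2}$, so that $d_{\max}=p$. For $0<\eps\le1/96$, estimating $D_{\tau_-}$ to accuracy $\eps$ with probability $2/3$ requires at least $p^2/(288\eps)^2$ twirl--swap records. This holds even when each group element is chosen using all earlier records.
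\end{theorem}

\begin{proof}
For $j\in\{0,1\}$, take the orthonormal cubic-phase vectors $u_j(x)=p^{-1/2}\zeta^{x^3+jx}$ of Alltop \cite{Alltop1980}. For the element $g$ in \eqref{eq:heisenberg},
\[
f_j(g):=\ip{u_j}{gu_j}=\frac1p\sum_{x\in\mathbb Z_p}\zeta^{c+bx+x^3+jx-(sx+a)^3-j(sx+a)}.
\]
The exponent has degree three if $s=-1$, degree two if $s=1$ and $a\ne0$, and degree one if $s=1$, $a=0$, and $b\ne0$. Weil's bound \cite{Weil1948} states that $|\sum_x\zeta^{Q(x)}|\le(\deg Q-1)\sqrt p$ for $1\le\deg Q<p$. Hence $|f_j(g)|\le2/\sqrt p$ unless $g$ is scalar. For scalar $g$, one has $f_0(g)=f_1(g)$.

Let $\varphi_j$ be $u_0$ in the $j$th copy of $V$, and let $\eta_j$ be $\overline{u_j}$ in the $j$th copy of $\overline V$. For $0\le t\le1$, put $t_0=1-t$, $t_1=t$, and
\[
\rho_t=\frac14\sum_{j=0}^1\Bigl[\varphi_j\varphi_j^\dagger+\eta_j\eta_j^\dagger+\sqrt{t_j}\,\bigl(\varphi_j\eta_j^\dagger+\eta_j\varphi_j^\dagger\bigr)\Bigr].
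\]
This is a state of purity $3/8$. Its eight terms lie in different invariant blocks, and only the terms $\varphi_j\eta_j^\dagger$ have the central character of $\tau_-$. They transform as $u_0\otimes u_j$, whose antisymmetric part has squared norm $0$ for $j=0$ and $1/2$ for $j=1$. Therefore $D_{\tau_-}(\rho_t)=t/32$.

The record mean $\mu_t(g)=\ip{\rho_t}{\pi(g)\rho_t}$ lies in $[0,3/8]$. For every $g$,
\[
|\mu_t(g)-\mu_0(g)|=\frac t8\,\bigl|\operatorname{Re}\bigl[f_0(g)(f_1(g)-f_0(g))\bigr]\bigr|\le\frac tp.
\]
The relative entropy between the two laws of one record is at most their $\chi^2$ divergence, $(\mu_t-\mu_0)^2/(1-\mu_0^2)\le2t^2/p^2$. By the chain rule and Pinsker's inequality, $M$ adaptive records give total variation at most $t\sqrt M/p$. For $t=96\eps$, the masses differ by $3\eps$, so a successful estimator needs total variation at least $1/3$.
\end{proof}

On this action and at fixed accuracy, collective measurements need $O(\sqrt p)$ copies, while twirl--swap records need $\Omega(p^2)$.

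\section{Rotation and Permutation Symmetry of Qubit Registers}
\label{sec:qubits}

Theorem~\ref{thm:main} is a worst-case statement over actions, and a particular symmetry can be easier. The commuting actions of $\mathrm{SU}(2)$ and $S_n$ on $(\C^2)^{\otimes n}$ show how far apart two familiar cases can be.

\subsection{Rotations}

\begin{proposition}[Bounded two-copy spectroscopy]
For every representation of $\mathrm{SU}(2)$, the operators $O_\lambda$ are commuting Hermitian observables of norm at most two. Measuring them on $\lceil8\eps^{-2}\log(2|\Lambda|/\delta)\rceil$ pairs estimates every mass to accuracy $\eps$ with probability at least $1-\delta$. For collective rotations of $n$ qubits, $|\Lambda|=n+1$.
\end{proposition}

\begin{proof}
Comparing traces against $X\otimes Y$ gives
\[
O_\lambda=W_\lambda F,\qquad
W_\lambda=d_\lambda\int\overline{\chi_\lambda(g)}\,U_g\otimes U_g^\dagger\,\dd g.
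\]
The characters are real, so the substitution $g\mapsto g^{-1}$ gives $W_\lambda=W_\lambda^\dagger=FW_\lambda F$. Each $W_\lambda$ preserves $V_\alpha\otimes V_\beta$ and commutes with the diagonal group action. That tensor product is multiplicity-free, so $W_\lambda$ is scalar on each of its irreducible components. Thus all $W_\lambda$ commute with one another and with $F$.

The block $(\alpha,\beta)$ of $O_\lambda$ maps $V_\beta\otimes V_\alpha$ to $V_\alpha\otimes V_\beta$. Different blocks have orthogonal domains and orthogonal ranges. The operator Cauchy--Schwarz inequality and \eqref{eq:schur} bound a nonzero block by
\[
\Bigl\|\sum_aT_a\otimes T_a^\dagger\Bigr\|_{\op}
\le\min\Bigl\{\Bigl\|\sum_aT_aT_a^\dagger\Bigr\|_{\op},\Bigl\|\sum_aT_a^\dagger T_a\Bigr\|_{\op}\Bigr\}
=\frac{d_\lambda}{\max\{v_\alpha,v_\beta\}}.
\]
The Clebsch--Gordan rule gives $d_\lambda\le v_\alpha+v_\beta-1$, so this is at most two. Hoeffding's inequality and a union bound give the copy count. On $n$ qubits, the sectors are the spins $0,1,\ldots,n$.
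\end{proof}

\subsection{Permutations}

\begin{theorem}[Hardness of permutation spectroscopy]
\label{thm:permutations}
Let $S_n$ permute $n$ qubits, with $n$ sufficiently large.
\begin{enumerate}
\item For $0<\eps\le1$, one has $N_U(\eps)\le C(\eps^{-2}+2^{n/2}/\eps)$.
\item If $n\equiv4\pmod8$ and $0<\eps\le cn^{-15/2}$, then $N_U(\eps)\ge cn^{-15/2}\,2^{n/2}/\eps$.
\item If $n^{-1/4}\le\eps\le c$, then $N_U(\eps)\ge n^{c/\eps^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:upper} and $w_{\max}\le4^n$.

For the second, write $n=4l$ with $l$ odd. The group permutes the factors of $\cB(\cH)=\cB(\C^2)^{\otimes n}$. Transposition is $\mathsf T^{\otimes n}$, where $\mathsf T\in\mathrm{GL}_4$ has eigenvalues $1,1,1,-1$. By Schur--Weyl duality, the multiplicity space of $\lambda=(l,l,l,l)$ is the one-dimensional representation $\det^l$ of $\mathrm{GL}_4$. Transposition therefore acts on this sector as $(-1)^l=-1$. The hook-length formula and Stirling's formula give
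\[
d_\lambda=\frac{12\,(4l)!}{l!\,(l+1)!\,(l+2)!\,(l+3)!}\ge c\,4^nn^{-15/2}.
\]
The sector is odd on $\cH$ with $\gamma\ge cn^{-15/2}$, and \eqref{eq:odd} applies with $k=2^n$.

For the third, let $6\le h\le\sqrt n$ and let $\cK$ be spanned by the strings of Hamming weight $h$, so that $k=\binom nh$. Choose an odd $j$ with $\sqrt h\le h-j\le\sqrt h+2$, and put
\[
\nu=(2h-j,j),\qquad\lambda=(n-2h,2h-j,j).
\]
Identify strings with subsets. The matrix units $|A\rangle\langle B|$ with $|A\cap B|=s$ span the permutation module of shape $(n-2h+s,h-s,h-s,s)$. By Young's rule, its constituents have first row at least $n-2h+s$. Hence $\lambda$ can occur only at $s=0$.

That module is induced from $S_{2h}\times S_{n-2h}$, where the first factor acts on the $h$-subsets of a $2h$-set and the second acts trivially. The $h$-subsets span the direct sum of the irreducibles $(2h-i,i)$ for $0\le i\le h$. Transposition is induced by complementation. The $i$th summand is generated by the function $\prod_{a=1}^i(x_{2a-1}-x_{2a})$ of the indicator vector, so complementation acts on it as $(-1)^i$. By Pieri's rule, $\lambda$ arises from the $i$th summand only if $2h-i\ge2h-j$ and $i\ge j$. This forces $i=j$, and then $\lambda$ occurs once. Thus $\lambda$ is odd on $\cK$.

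Let $\nu'_a$ be the column lengths of $\nu$. Separating the first row in the hook-length formula gives
\[
d_\lambda=\binom n{2h}d_\nu\prod_{a=1}^{2h-j}\Bigl(1+\frac{\nu'_a}{n-2h-a+1}\Bigr)^{-1}
\ge\frac1e\binom n{2h}d_\nu,
\]
since $\sum_a\nu'_a=2h$ and $n\ge6h$. Our choices of $j$ and $h$ also give
\begin{align*}
d_\nu&=\frac{2h-2j+1}{2h-j+1}\binom{2h}j\ge\frac c{\sqrt h}\binom{2h}h,\\
\binom n{2h}\binom{2h}h\Big/\binom nh^2&=\prod_{a=0}^{h-1}\Bigl(1-\frac h{n-a}\Bigr)\ge\Bigl(1-\frac1{h-1}\Bigr)^h\ge\frac14.
\end{align*}
Hence $\gamma=d_\lambda/\binom k2\ge c_1/\sqrt h$ for an absolute $c_1\in(0,1]$.

Now take $h=\lfloor(c_1/(12\eps))^2\rfloor$. Then $h\le\sqrt n$, $\eps\le\gamma/12$, and $k\ge(n/h)^h\ge n^{h/2}$. The conditions $h\ge6$ and $\gamma(k-1)\ge96$ hold once $\eps$ is below an absolute constant. Equation~\eqref{eq:odd} gives $N_U(\eps)\ge\sqrt{k-1}/3\ge n^{c/\eps^2}$.
\end{proof}

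At accuracy $n^{-8}$ and along $n\equiv4\pmod8$, the complexity is therefore $2^{n/2}$ up to polynomial factors. The third claim shows that every accuracy tending to zero, however slowly, requires superpolynomially many copies.

\subsection{Local rotations and weight enumerators}

Independent single-qubit rotations and qubit permutations generate an action of $\mathrm{SU}(2)\wr S_n$. Its sectors are the spans of Pauli strings of fixed weight $i$. The masses are the Shor--Laflamme enumerators $D_i=2^{-n}\sum_{\operatorname{wt}(P)=i}\Tr(P\rho)^2$, normalized as in \cite{Miller2024}.

\begin{corollary}[Shor--Laflamme enumerators]
\label{cor:enumerators}
For this action, sufficiently large even $n$, and $0<\eps\le c/\sqrt n$,
\[
\frac{c\,2^{n/2}}{\eps\sqrt n}\le N_U(\eps)\le C\Bigl(\frac1{\eps^2}+\frac{2^{n/2}}\eps\Bigr).
\]
\end{corollary}

\begin{proof}
The spin flip $\Theta\psi=(\mathrm iY)^{\otimes n}\overline\psi$ is antiunitary, commutes with the group, and squares to the identity for even $n$. An orthonormal basis of its fixed vectors makes the action real. Transposition in that basis is $X\mapsto\Theta X^\dagger\Theta^{-1}$, which multiplies a Pauli string of weight $i$ by $(-1)^i$. An odd $i$ within one of $3n/4$ thus gives an odd sector with $\gamma=3^i\binom ni/\binom{2^n}2\ge c/\sqrt n$. Apply Theorems~\ref{thm:odd} and~\ref{thm:upper}.
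\end{proof}

\section{Discussion and Conclusion}

Measuring how much a symmetry is broken and finding where it is broken have different copy costs. The total mass involves only the group twirl, which is a quantum channel. An individual sector can involve transposition, and then the worst-case cost grows with the fourth root of the sector width. Twirl--swap records pay a larger, quadratic power of the irreducible dimension, and collective measurements remove that excess.

For symmetry release, the usefulness of sector ranking therefore depends on the group. Rotation sectors can be resolved at nearly the cost of the global test. Permutation sectors cannot be resolved with polynomially many copies for all states at vanishing error. A learner with permutation symmetry must restrict the sectors, restrict the states, or accept a coarse accuracy. Proposition~\ref{prop:one-sector} gives the cost of any sector selected in advance.

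Three questions remain. The joint measurement in Theorem~\ref{thm:upper} comes from minimax, and we do not bound its gate complexity. The sharp rate is a worst case over actions with given dimensions and multiplicities, and we do not have a formula for each fixed action. Finally, we do not know whether the lower bound $n^{c/\eps^2}$ for permutations is matched by a polynomial copy count at each fixed accuracy.

\begin{thebibliography}{99}

\bibitem{Chen2026}
Z.~Chen, Statistical symmetry release for equivariant quantum learning, arXiv:2609.11470 (2026).

\bibitem{Marvian2014}
I.~Marvian and R.~W. Spekkens, Modes of asymmetry: the application of harmonic analysis to symmetric quantum dynamics and quantum reference frames, \emph{Phys. Rev. A} \textbf{90}, 062110 (2014).

\bibitem{Bermejo2025}
P.~Bermejo, P.~Braccia, A.~A. Mele, N.~L. Diaz, A.~E. Deneris, M.~Larocca, and M.~Cerezo, Characterizing quantum resourcefulness via group-Fourier decompositions, arXiv:2506.19696 (2025).

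\bibitem{Bandyopadhyay2023}
R.~Bandyopadhyay, A.~H. Rubin, M.~Radulaski, and M.~M. Wilde, Efficient quantum algorithms for testing symmetries of open quantum systems, \emph{Open Syst. Inf. Dyn.} \textbf{30} (2023).

\bibitem{Miller2024}
D.~Miller et al., Experimental measurement and a physical interpretation of quantum shadow enumerators, arXiv:2408.16914 (2024).

\bibitem{Guta2010}
M.~Gu\c{t}\u{a} and C.~Butucea, Quantum U-statistics, \emph{J. Math. Phys.} \textbf{51}, 102202 (2010).

\bibitem{BOW2019}
C.~B\u{a}descu, R.~O'Donnell, and J.~Wright, Quantum state certification, in \emph{Proc. STOC} (2019).

\bibitem{MLW2025}
H.~K. Mishra, L.~Lami, and M.~M. Wilde, Near-optimal performance of square-root measurement for general score functions and quantum ensembles, arXiv:2505.20447 (2025).

\bibitem{HarrowWinter2012}
A.~W. Harrow and A.~Winter, How many copies are needed for state discrimination?, \emph{IEEE Trans. Inf. Theory} \textbf{58}, 1--2 (2012).

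\bibitem{JHL2026}
F.~G. Jeronimo, Q.~Huang, and L.~Liu, Dimension-free polylogarithmic quantum shadow tomography, arXiv:2608.06345 (2026).

\bibitem{Grewal2026}
S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright, Pretty good shadow tomography, arXiv:2610.06781 (2026).

\bibitem{Brakerski2019}
Z.~Brakerski and O.~Shmueli, (Pseudo) random quantum states with binary phase, in \emph{Proc. TCC} (2019).

\bibitem{Haug2025}
T.~Haug, K.~Bharti, and D.~E. Koh, Pseudorandom unitaries are neither real nor sparse nor noise-robust, \emph{Quantum} \textbf{9} (2025).

\bibitem{Nemoz2025}
T.~Nemoz, R.~All\'eaume, and P.~Brown, Exact distinguishability between real-valued and complex-valued Haar random quantum states, arXiv:2507.16939 (2025).

\bibitem{Anshu2022}
A.~Anshu, Z.~Landau, and Y.~Liu, Distributed quantum inner product estimation, in \emph{Proc. STOC} (2022).

\bibitem{FultonHarris1991}
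W.~Fulton and J.~Harris, \emph{Representation Theory: A First Course}, Springer (1991).

\bibitem{Sagan2001}
B.~E. Sagan, \emph{The Symmetric Group}, 2nd ed., Springer (2001).

\bibitem{Alltop1980}
W.~O. Alltop, Complex sequences with low periodic correlations, \emph{IEEE Trans. Inf. Theory} \textbf{26}, 350--354 (1980).

\bibitem{Weil1948}
A.~Weil, On some exponential sums, \emph{Proc. Natl. Acad. Sci. USA} \textbf{34}, 204--207 (1948).

\end{thebibliography}

\end{document}
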